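\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\bf Fixed-Effects Inference in Longitudinal Cluster Trials with Unmeasured Time-Varying Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article extends the central limit theorem of Lee and Li (2026) for fixed-effects estimators in longitudinal cluster trials to trials with unmeasured time-varying confounding. We allow $r$ unmeasured cluster characteristics to influence assignment and to affect outcomes through arbitrary period-specific coefficients. Randomization and parallel trends both correspond to $r=0$. We construct a corrected fixed-effects estimator that does not use $r$ and, with $m$ clusters, is $m^{1/2}$-consistent and asymptotically normal whenever the estimand is identified. In a $J$-period stepped-wedge design, a constant effect is recovered under every confounding pattern if and only if $2r\le J-3$, and the effect of $d$ periods of exposure if and only if $2r<J-\max(d,2)$. Under almost every pattern, all duration-specific or all period-specific effects are recovered for $r$ up to about $J-\sqrt J$. We further determine the minimax rates within the first two ranges for $r\ge1$: they are $m^{-1/2}$ and $m^{-(J-d-2r)/(2J-2)}$, respectively. Finite-sample confidence intervals of optimal length, up to constants, accompany these rates.
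\end{abstract}

\section{Introduction}

\subsection{Confounding in longitudinal cluster trial designs}

Longitudinal cluster trials (CTs) follow clusters of individuals over several periods while treatment status changes. The stepped-wedge (SW-CT), parallel-with-baseline (PB-CT) and crossover (CXO) designs are the usual examples. Treatment sequences are allocated at random in a cluster randomized trial (CRT), and by some other mechanism in a cluster quasi-experimental trial (CQT).

Building on the mixed-model results of \citet{wang}, \citet[Theorem 1]{leeli} showed that the linear fixed-effects model is model-robust in these designs. If the treatment effect structure is correctly specified as constant, duration-specific, period-specific or saturated, the estimator is asymptotically normal about the marginal estimand and the sandwich variance estimator is consistent. Their theorem requires randomization, parallel trends or a correct additive mean model. Each of these excludes time-varying confounding, which they name as the first limitation of their results. The exclusion matters in CQTs. Early adopters may be improving faster, may have been selected after an unusually poor baseline period, or may receive a second program during the trial.

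\subsection{Additive versus interactive fixed effects}

Such confounding is commonly modeled by interactive fixed effects, in which $r$ unmeasured cluster characteristics have period-specific coefficients \citep{bai,ahn}. With few periods, one approach uses covariates that satisfy exclusion restrictions \citep{karami}. The work closest to ours is that of \citet{tsyawo} and \citet{samkov}, who instead exploit staggered adoption and leave treatment effects unrestricted. They require rank or spanning conditions, under which all $r$ confounders are visible among the untreated observations. This calls for $r+1$ pre-treatment periods and $r+1$ comparison sequences. In a $J$-period SW-CT, these conditions can hold only if $2r\le J-3$. Even then, they exclude confounding that acts only on treated cluster-periods. \citet{zhu} and \citet{armstrong} developed inference that is uniform in the strength of the confounders, in a regime where the number of periods grows.

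We keep the treatment effect structures that Lee and Li already assume, keep $J$ fixed, and determine how far their no-confounding assumption can be relaxed. First, we extend their central limit theorem to a corrected estimator, for any design and any $r$, under a condition that is also necessary for identification. Second, we turn this condition into explicit thresholds for the SW-CT. For a constant effect, no spanning condition is needed anywhere in the range $2r\le J-3$. For almost every confounding pattern, constant, duration-specific and period-specific effects tolerate nearly twice as many confounders when $J$ is large. Third, we derive the minimax rates and the optimal order of confidence interval length. To our knowledge, these thresholds and rates have not been obtained before. The tools we borrow are credited where they are used.

\section{Notation and Assumptions for Longitudinal CTs}
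\label{sec:notation}

Cluster $i=1,\dots,m$ has $N_i$ individuals and follows sequence $Z_i\in\mathcal Z$ over periods $j=1,\dots,J$, where $K=|\mathcal Z|$. In an SW-CT, $\mathcal Z=\{2,\dots,J\}$ and sequence $z$ is treated in periods $j\ge z$. Individual $k$ has potential outcome $Y_{ijk}(z)$, which equals the untreated outcome $Y_{ijk}(0)$ whenever sequence $z$ is untreated in period $j$. We observe $Y_{ijk}(Z_i)$ for enrolled individuals. Designs are complete, so every cluster-period enrolls someone. Let $\bar Y_{ij}$ be the mean observed outcome and let $\bar Y_{ij}(z)=N_i^{-1}\sum_kY_{ijk}(z)$. Define the $K\times J$ tables
\[
\mu_{zj}=E[\bar Y_{ij}\mid Z_i=z],\quad
L_{zj}=E[\bar Y_{ij}(0)\mid Z_i=z],\quad
\Delta_{zj}=E[\bar Y_{ij}(z)-\bar Y_{ij}(0)].
\]
For a table $x$, its \emph{centered} version $\ddot x$ subtracts the row and column means and adds back the grand mean. The norm $\|\cdot\|$ is the Frobenius norm. We call $\Gamma=\ddot L$ the \emph{confounding pattern}.

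\medskip
\noindent\textbf{B1.} (\emph{Super-population sampling}) Clusters are independent and identically distributed with finite second moments, and $P(Z_i=z)>0$ for each $z\in\mathcal Z$.

\medskip
\noindent\textbf{B2.} (\emph{Representative enrollment}) $E[\bar Y_{ij}\mid Z_i=z]=E[\bar Y_{ij}(z)\mid Z_i=z]$.

\medskip
\noindent\textbf{B3.} (\emph{Exchangeable treatment effects}) $E[\bar Y_{ij}(z)-\bar Y_{ij}(0)\mid Z_i=z]=\Delta_{zj}$.

\medskip
\noindent\textbf{B4($r$).} (\emph{At most $r$ time-varying confounders}) $\rank\Gamma\le r$. Equivalently, $L_{zj}=\alpha_z+\beta_j+u_z^\top f_j$ for some scalars $\alpha_z,\beta_j$ and vectors $u_z,f_j\in\mathbb R^r$.
\medskip

The assumptions of Lee and Li, for CRTs and for CQTs, imply B1--B3 and B4(0). Appendix~\ref{app:assumptions} verifies this and also treats their correctly specified mean model. Assumption B4($r$) holds when
\[
E[\bar Y_{ij}(0)\mid Z_i,\alpha_i,U_i]=\alpha_i+\beta_j+U_i^\top f_j ,
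\]
where the unmeasured $\alpha_i\in\mathbb R$ and $U_i\in\mathbb R^r$ may depend on $Z_i$ in any way. Already $r=1$ permits cluster-specific linear trends, or a log-link fixed-effects model for the untreated outcomes, or a shock with an arbitrary time profile and a different intensity in each cluster. Dependence within clusters is unrestricted.

\section{Treatment effect estimands in longitudinal CTs}

A \emph{treatment effect structure} states that $(\Delta_{zj})=T(\theta)$, where $T$ is a known linear map from $\mathbb R^p$ to tables that vanish on untreated cells. On treated cells, $\Delta_{zj}=\Delta$ under the \emph{constant} structure. It equals $\Delta(d)$ under the \emph{duration-specific} structure, where $d$ is the exposure time ($d=j-z+1$ in an SW-CT). It equals $\Delta_j$ under the \emph{period-specific} structure, and is unrestricted under the \emph{saturated} structure.

An estimand is $\psi=C\theta$ for a matrix $C$ of full row rank. In an SW-CT this includes $\Delta^D=(\Delta(1),\dots,\Delta(J-1))^\top$, $\Delta^P=(\Delta_2,\dots,\Delta_{J-1})^\top$, and their weighted averages, such as the period-average treatment effect for the overlap population (P-ATO). Assumptions B2 and B3 give
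\begin{equation}
\label{eq:basic}
\ddot\mu=\ddot T(\theta)+\Gamma .
\end{equation}
Thus $\mu$ determines $\psi$ under B4($r$) exactly when
\begin{equation}
\label{eq:I}
\rank\{\Gamma-\ddot T(h)\}\le r\quad\Longrightarrow\quad Ch=0. \tag{I}
\end{equation}
We also define the \emph{rank distance} of the estimand,
\[
\delta=\min\{\rank\ddot T(h):Ch\ne0\}.
\]
The inequality $\delta\ge1$ says that $\psi$ is not collinear with the sequence and period indicators, as any fixed-effects analysis requires.

\section{Asymptotic properties of the corrected fixed-effects estimator}

Let $\hat\mu_{zj}$ average $\bar Y_{ij}$ over the $m_z$ clusters in sequence $z$. Let $\Sigma$ be block diagonal with blocks $\mathrm{Var}(\bar Y_{i1},\dots,\bar Y_{iJ}\mid Z_i=z)/P(Z_i=z)$, and let $\hat\Sigma$ be its sample analog. Each estimator in this section selects a smooth function $\hat G$ and reports $\hat G(\hat\mu)$. Its cluster-robust sandwich variance estimator is $\hat V=\hat G'(\hat\mu)\hat\Sigma\,\hat G'(\hat\mu)^\top$, where the prime denotes the Jacobian.

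\begin{lemma}
\label{lem:delta}
Assume B1. Suppose $P(\hat G=G)\to1$ for a fixed function $G$ that is continuously differentiable near $\mu$ and satisfies $G\{\mu+T(h)\}=\psi+Ch$ for all small $h$. Then $\hat\psi=\hat G(\hat\mu)$ satisfies
\begin{equation}
\label{eq:clt}
m^{1/2}(\hat\psi-\psi)\xrightarrow{d}N(0,V),\qquad \hat V\xrightarrow{P}V .
\end{equation}
The matrix $V$ is nonsingular if $\Sigma$ is. Whenever $V$ is nonsingular, $\hat V^{-1/2}m^{1/2}(\hat\psi-\psi)\xrightarrow{d}N(0,\mathbf I)$.
\end{lemma}

For a table $x$, let $\vartheta_{FE}(x)$ be the minimum-norm minimizer of $\|\ddot x-\ddot T(\vartheta)\|$, and let $R(x)=\ddot x-\ddot T\{\vartheta_{FE}(x)\}$ be the residual. Both are linear in $x$. Then $\hat\psi_{FE}=C\vartheta_{FE}(\hat\mu)$ is the least-squares fixed-effects estimator computed from cluster-period means, with sequences weighted equally.

We recover its bias from its residual. For $y$ in the range $\mathcal R$ of $R$, consider all $h$ that minimize $\rank\{y-\ddot T(h)\}$. Let $\phi(y)$ be their common value of $Ch$ if there is one, and $0$ otherwise. The function $\phi$ may be discontinuous, but it is semialgebraic. Hence $\mathcal R$ can be partitioned into finitely many $C^2$ submanifolds, called strata, with three properties (Appendix~\ref{app:lemmas}): $\{0\}$ is a stratum; $\phi$ is $C^2$ on each stratum; and a stratum that meets the closure of another has smaller dimension. Fix such a partition, which depends only on $T$ and $C$. See \citet{drton} for earlier statistical use of stratifications.

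Choose $\tau_m\to0$ with $m^{1/2}\tau_m\to\infty$. Let $\hat S$ be a stratum of least dimension within distance $\tau_m$ of $R(\hat\mu)$, with ties broken in a fixed order. Writing $\Pi_S$ for nearest-point projection onto $S$, the \emph{corrected fixed-effects estimator} is
\[
\hat\psi=G_{\hat S}(\hat\mu),\qquad G_S(x)=C\vartheta_{FE}(x)+\phi\{\Pi_SR(x)\}.
\]
If $G_{\hat S}$ is undefined or not differentiable at $\hat\mu$, we use $\hat\psi_{FE}$. The construction does not involve $r$.

\begin{theorem}
\label{thm:main}
Consider a longitudinal CT of any design with true treatment effect structure $T$. Assume B1--B3 and B4($r$) for some $r\ge0$.
\begin{enumerate}
\item[(a)] If \eqref{eq:I} holds, the corrected estimator satisfies the Central Limit Theorem \eqref{eq:clt} and the other conclusions of Lemma~\ref{lem:delta}. If also $\Gamma=0$, then $P(\hat\psi=\hat\psi_{FE})\to1$.
\item[(b)] If \eqref{eq:I} fails, another distribution satisfies the same assumptions, generates the same observed data, and has a different $\psi$.
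\item[(c)] Condition \eqref{eq:I} holds for every $\Gamma$ of rank at most $r$ if and only if $2r<\delta$.
\end{enumerate}
\end{theorem}

With $r=0$, Theorem~\ref{thm:main} gives the conclusions of Lee and Li for their estimands. Our weighting of observations may differ from theirs, and we obtain the P-ATO by the choice of $C$. For $r\ge1$, parts (a) and (b) show that \eqref{eq:I} cannot be weakened for any estimator. Part (c) is the minimum-distance principle of coding theory, and a related condition appears in \citet{moon}.

The next theorem evaluates \eqref{eq:I} in the SW-CT. ``Every $\Gamma$'' means every pattern of rank at most $r$. ``Almost every $\Gamma$'' excludes a Lebesgue null set of the vectors $(u_z,f_j)$.

\begin{theorem}
\label{thm:sw}
Consider an SW-CT with $1\le r\le J-2$, and put $a=J-2-r$. Condition \eqref{eq:I}, and with it the Central Limit Theorem of Theorem~\ref{thm:main}, holds as follows.
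\begin{enumerate}
\item[(a)] Under a constant structure, it holds for $\Delta$ at every $\Gamma$ if and only if $2r\le J-3$, and at almost every $\Gamma$ if and only if $r\le J-3$.
\item[(b)] Under a duration-specific structure, it holds for $\Delta(d)$ at every $\Gamma$ if and only if $2r<J-\max(d,2)$. It holds for the whole vector $\Delta^D$ at almost every $\Gamma$ if $a(a+1)>J-1$, and fails at almost every $\Gamma$ if $a(a+1)<J-1$.
\item[(c)] Under a period-specific structure, it holds for $\Delta^P$, and hence for the P-ATO, at almost every $\Gamma$ if $a(a+1)>J-2$. It fails for $\Delta^P$ at almost every $\Gamma$ if $a(a+1)<J-2$.
\item[(d)] Under a saturated structure, it holds for $\Delta_{zj}$ at almost every $\Gamma$ if $r+2\le z\le j\le J-r-1$.
\end{enumerate}
In (c) and (d), no estimand satisfies \eqref{eq:I} at every $\Gamma$.
\end{theorem}

Part (d) is the range already reached by \citet{tsyawo} and \citet{samkov}. We include it to show that the same construction covers it. Parts (a)--(c) go further by using the treatment effect structure. For example, with $J=12$ the range in (d) is empty once $r>4$. In contrast, $\Delta^D$ and $\Delta^P$ are recovered for almost every pattern up to $r=7$, and $\Delta$ up to $r=9$. This includes $\Delta_2$, although only one period precedes it.

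A stratification can be costly to compute. In the cases covered by (a)--(c), it can be avoided.

\begin{proposition}
\label{prop:explicit}
Under B1--B3 and B4($r$), the conclusions of Lemma~\ref{lem:delta} hold for the following estimators of Appendix~\ref{app:explicit}, neither of which uses $r$:
(a) reduced-rank least squares, for $\Delta$ at every $\Gamma$ when $2r\le J-3$, and at almost every $\Gamma$ in the positive cases of Theorem~\ref{thm:sw}(a)--(c);
(b) a majority-vote estimator, built from $O(J^2)$ singular value decompositions, for $(\Delta(1),\dots,\Delta(d))$ at every $\Gamma$ when $2r<J-\max(d,2)$.
\end{proposition}

\section{Beyond pointwise asymptotics: uniform inference}

Theorem~\ref{thm:main}, like the theorem it extends, concerns a fixed distribution. Because $\hat\psi$ involves selection, its normal approximation need not be uniform \citep{leeb}. Confounding that is too weak to detect is a particular concern. We now determine what can be achieved uniformly.

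Consider an SW-CT with $J\ge3$, and let $\psi$ be either $\Delta$ under the constant structure or $\Delta(d)$ under the duration-specific structure. Their rank distances are $\delta=J-2$ and $\delta=J-\max(d,2)$, respectively (Appendix~\ref{app:sw}). For an integer $q\ge1$, define
\[
\gamma(q)=\begin{cases}
1, & q<\delta,\ \psi=\Delta,\\
(J-d-q)/(J-1), & q<\delta,\ \psi=\Delta(d),\\
0, & q\ge\delta .
\end{cases}
\]
Let $\mathcal P_r$ contain the distributions with the given structure that satisfy B1--B3 and B4($r$), have equal allocation probabilities, and have all potential outcomes in $[0,1]$. Define
\begin{align*}
\mathcal F_r&=\big\{(x,\vartheta):x\in[0,1]^{K\times J},\ \|\vartheta\|_\infty\le1,\ \rank\{\ddot x-\ddot T(\vartheta)\}\le r\big\},\\
Q(x)&=\max_{z,j}\,(2m_z)^{1/2}|\hat\mu_{zj}-x_{zj}|,
\end{align*}
where sequences with $m_z=0$ contribute zero. Let $\tilde\psi_r$ be the value of $C\vartheta$ at a minimizer of $Q$ over the compact set $\mathcal F_r$. Let $I_r$ be the smallest interval containing $C\vartheta$ for all $(x,\vartheta)\in\mathcal F_r$ with $Q(x)^2\le\log(2KJ/\alpha)$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $J$, $r$ and $\alpha$.

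\begin{theorem}
\label{thm:minimax}
Let $r\ge1$ and $0<\alpha<1/2$.
\begin{enumerate}
\item[(a)] The minimax risk satisfies $\inf_{\tilde\psi}\sup_{\mathcal P_r}E|\tilde\psi-\psi|\asymp m^{-\gamma(2r)/2}$, and $\tilde\psi_r$ attains this rate.
\item[(b)] For every $m$, the interval $I_r$ has coverage at least $1-\alpha$ throughout $\mathcal P_r$. Simultaneously for $r_0=0,\dots,r$, its length satisfies $\sup_{\mathcal P_{r_0}}E|I_r|\lesssim m^{-\gamma(r+r_0)/2}$.
\item[(c)] Every interval $I$ with that coverage has $\sup_{\mathcal P_{r_0}}E|I|\gtrsim m^{-\gamma(r+r_0)/2}$ for each such $r_0$.
\end{enumerate}
\end{theorem}

A constant effect therefore keeps the rate $m^{-1/2}$ uniformly whenever $2r\le J-3$, whatever the strength or location of the confounding. For duration-specific effects the exponent falls linearly with exposure time, until identification is lost. Reporting $I_r$ for $r=1,2,\dots$ provides a sensitivity analysis of the kind Lee and Li called for.

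One estimator can serve both purposes. When $2r<\delta$, truncate $\hat\psi$ to the interval $\tilde\psi_r\pm\tau_m^{\gamma(2r)}$. The resulting risk over $\mathcal P_r$ is $O(\tau_m^{\gamma(2r)})$, which is minimax up to an arbitrarily slowly growing factor. At each fixed distribution in $\mathcal P_r$ we have $\hat\psi-\tilde\psi_r=O_p(m^{-\gamma(2r)/2})$. The truncation is thus inactive with probability tending to one, and \eqref{eq:clt} is preserved.

\section{A worked example}

Take an SW-CT with $J=5$ and a constant effect $\Delta$. Suppose an unrecorded program adds $\kappa\ne0$ to the outcomes of sequences $2$ and $3$ in periods $3$ and $4$. All four affected cells are treated, so the untreated observations follow exactly parallel trends.

Here $\|\ddot T(1)\|^2=1.5$, and the entries of $\ddot T(1)$ in the four cells are $0.2$, $-0.05$, $0.4$ and $0.15$. The uncorrected estimator therefore converges to $\Delta+7\kappa/15$. For a candidate effect $\vartheta$, put $g=\Delta-\vartheta$. Differencing $\mu-T(\vartheta)$ across adjacent sequences and periods gives
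\[
\begin{pmatrix} g&-g&0&0\\ 0&g+\kappa&-g&-\kappa\\ 0&0&g&-g\end{pmatrix}.
\]
This matrix has rank one at $g=0$ and rank at least two otherwise, so the corrected estimator converges to $\Delta$. In this design with $r=1$, the minimax rate for $\Delta$ is $m^{-1/2}$. Under a duration-specific structure, the rates are $m^{-1/4}$ for $\Delta(1)$ and $m^{-1/8}$ for $\Delta(2)$.

\section{Discussion}

This article shows that the treatment effect structure assumed in a fixed-effects analysis can also protect against time-varying confounding. The residual table determines the bias whenever the estimand is identified, and the corrected estimator admits the usual sandwich inference.

The protection depends on the design. The PB-CT and CXO have two sequences, so every centered table has rank at most one and \eqref{eq:I} always fails for $r\ge1$. For these designs, the restriction $r=0$ cannot be relaxed. In an SW-CT with a constant effect, every two additional steps allow one more arbitrary confounder.

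Some limitations remain. The treatment effect structure must be correct, since unmodeled effect heterogeneity will be read as confounding. The normal approximation requires many clusters per sequence, and we have not studied its small-sample accuracy or the choice of $\tau_m$. The interval $I_r$ is valid at any sample size but may be conservative. Finally, Theorem~\ref{thm:sw}(b) and (c) leave open the case of equality, which concerns at most one value of $r$ for each $J$ and structure.

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Assumptions}
\label{app:assumptions}

We check the three settings of \citet[Theorem 1]{leeli}. Their Assumption A1 makes clusters i.i.d.\ and individuals identically distributed given $N_i$. Their A2 makes the enrollment indicators independent of all other variables given $N_i$. Conditioning on these indicators shows that B2 holds whenever $E[Y_{ijk}(z)\mid Z_i=z,N_i]$ is free of $k$.

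(i) Under randomization (their A3), this conditional mean is free of $k$ by A1. Also B3 holds, and $L_{zj}$ is free of $z$, so $\Gamma=0$.

(ii) Their A4 states that mean within-cluster deviations of the untreated outcomes, and mean treatment effects, do not depend on $(Z_i,N_i)$. Put $\nu_{jk}=E[Y_{ijk}(0)\mid Z_i,N_i]$. Subtracting two deviations and using A2 shows that $\nu_{jk}-\nu_{j'k'}$ does not depend on $(Z_i,N_i)$. For $j=j'$ its mean given $N_i$ is zero by A1. Hence $\nu_{jk}=\alpha(Z_i,N_i)+\beta_j$. With the condition on treatment effects, this gives B2, B3 and $\Gamma=0$.

(iii) Under their correctly specified mean model, replace $\bar Y_{ij}$ by $\bar Y_{ij}-\hat\beta_X^\top\bar X_{ij}$. Here $\bar X_{ij}$ is the enrolled covariate mean and $\hat\beta_X$ is their estimator. Under their regularity conditions, the resulting table is asymptotically normal about a limit satisfying \eqref{eq:basic} with $\Gamma=0$. Stacking the estimating equations gives a consistent $\hat\Sigma$. These are the only properties of $\hat\mu$ and $\hat\Sigma$ used to prove Theorem~\ref{thm:main}(a).

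\section{Lemmas}
\label{app:lemmas}

We use three standard facts \citep[see][Section 4]{vdd}.
\begin{enumerate}
\item[(F1)] A set defined by polynomial equations and inequalities, Boolean operations and real quantifiers is semialgebraic.
\item[(F2)] Given a semialgebraic function on a Euclidean space and finitely many semialgebraic subsets, the space has a finite partition into embedded $C^2$ submanifolds with the following properties. Each given subset is a union of strata, and the function is $C^2$ on each stratum. If $S\ne S'$ and $S$ meets the closure of $S'$, then $\dim S<\dim S'$.
\item[(F3)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\end{enumerate}
Rank conditions are expressed by minors. Thus $\phi$ is semialgebraic by (F1), and (F2) supplies the partition used to define $\hat\psi$.

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
By B1, $m^{1/2}(\hat\mu-\mu)\xrightarrow{d}N(0,\Sigma)$ and $\hat\Sigma\xrightarrow{P}\Sigma$. The delta method and continuity of $G'$ give \eqref{eq:clt} with $V=G'(\mu)\Sigma G'(\mu)^\top$. Differentiating $G\{\mu+T(h)\}=\psi+Ch$ gives $G'(\mu)T=C$, so $G'(\mu)$ has full row rank. Hence $V$ is nonsingular if $\Sigma$ is. Slutsky's theorem gives the last claim.
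\end{proof}

Let $X_r$ be the manifold of $k\times n$ matrices of rank $r$, which has codimension $(k-r)(n-r)$. At $W=UF^\top\in X_r$, its tangent and normal spaces are
\[
\mathcal T_W=\{UA_1^\top+A_2F^\top\},\qquad
\mathcal N_W=\{\Omega:\Omega^\top W=0,\ W\Omega^\top=0\},
\]
where $A_1,A_2$ are arbitrary. The map $(U,F)\mapsto UF^\top$ is a submersion onto $X_r$ on full-rank pairs, so null sets in the two parameterizations correspond. The next lemma adapts the stress-matrix argument of \citet{connelly}, which \citet{kiraly} used for matrix completion.

\begin{lemma}
\label{lem:generic}
Let $\Lambda$ be a $p$-dimensional space of $k\times n$ matrices.
\begin{enumerate}
\item[(a)] Suppose some $W\in X_r$ has two properties: (P1) $\Lambda\cap\mathcal T_W=\{0\}$; and (P2) some $\Omega\in\mathcal N_W\cap\Lambda^\perp$ has $\Omega^\top B\ne0$ for all nonzero $B\in\Lambda$. Then almost every $W\in X_r$ satisfies (P1) and has $\rank(W-B)>r$ for all nonzero $B\in\Lambda$.
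\item[(b)] If $(k-r)(n-r)<p$, then almost every $W\in X_r$ has $\rank(W-B)=r$ for some nonzero $B\in\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Omega_0$ be the matrix in the hypothesis and $B_1,\dots,B_p$ a basis of $\Lambda$. The orthogonal projection $P$ onto $\mathcal N_W$ is rational in $(U,F)$. Property (P1) says that the Gram determinant of $PB_1,\dots,PB_p$ is nonzero. Where it is nonzero, the projection $\Omega$ of $\Omega_0$ onto $\mathcal N_W\cap\Lambda^\perp$ is rational in $(U,F)$, and so is the Gram determinant of $\Omega^\top B_1,\dots,\Omega^\top B_p$. By hypothesis neither determinant vanishes identically. Hence (P1) and (P2) hold almost everywhere.

Consider the semialgebraic set of $W$ that satisfy (P1) and (P2) and have $\rank(W-B)\le r$ for some nonzero $B\in\Lambda$. Suppose it has positive measure. By (F3) and (F2), it contains a nonempty open subset of $X_r$ on which a choice $B(W)$ is differentiable and $\tilde W=W-B(W)$ has constant rank $\tilde r\le r$.

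The derivative of $W\mapsto\tilde W$ sends $A\in\mathcal T_W$ to $A-dB(A)\in\mathcal T_{\tilde W}$, where $dB(A)\in\Lambda$. It is injective by (P1). It is then onto, since $\dim X_{\tilde r}\le\dim X_r$. Thus $\mathcal T_{\tilde W}\subset\mathcal T_W+\Lambda$, so the matrix $\Omega$ in (P2) also lies in $\mathcal N_{\tilde W}$. This gives $\Omega^\top B(W)=\Omega^\top W-\Omega^\top\tilde W=0$, contradicting (P2).

(b) Orthogonal projection from $X_r$ to $\Lambda^\perp$ has derivative of rank at most $kn-p<\dim X_r$. This rank is a semialgebraic function, so it is locally constant outside a null set. At such points, the constant rank theorem gives a fiber of positive dimension.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

(a) Put $y=R(\mu)$. For every $\vartheta$, Equation \eqref{eq:basic} gives
\[
y-\ddot T\{\vartheta-\vartheta_{FE}(\mu)\}=\ddot\mu-\ddot T(\vartheta)=\Gamma-\ddot T(\vartheta-\theta).
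\]
The minimum rank of this table over $\vartheta$ is at most $r$. By \eqref{eq:I}, every minimizer has $C\vartheta=\psi$. Hence $\psi=C\vartheta_{FE}(\mu)+\phi(y)$.

Let $S$ be the stratum containing $y$. Every other stratum of dimension at most $\dim S$ has positive distance from $y$, by (F2). Since $\|R(\hat\mu)-y\|=O_p(m^{-1/2})=o_p(\tau_m)$ and $\tau_m\to0$, we have $P(\hat S=S)\to1$. By the tubular neighborhood theorem, $\Pi_S$ is single-valued and $C^1$ near $y$. Thus $G_S$ is $C^1$ near $\mu$.

Condition \eqref{eq:I} implies $\ker\ddot T\subset\ker C$. Since $\vartheta_{FE}\{T(h)\}-h\in\ker\ddot T$ and $R\{T(h)\}=0$, it follows that $G_S\{\mu+T(h)\}=\psi+Ch$. Lemma~\ref{lem:delta} now applies. If $\Gamma=0$, then $y=0$, $S=\{0\}$ and $\phi(0)=0$, so $G_S(\hat\mu)=\hat\psi_{FE}$.

(b) Let $h$ violate \eqref{eq:I}. With $T(h)_{0j}=0$, define for $z\in\mathcal Z\cup\{0\}$
\[
Y^*_{ijk}(z)=Y_{ijk}(z)+T(h)_{zj}-T(h)_{Z_ij}.
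\]
The observed outcomes are unchanged and B1--B3 still hold. The effect parameter becomes $\theta+h$. The confounding pattern becomes $\Gamma-\ddot T(h)$, which has rank at most $r$.

(c) If $\Gamma$ and $\Gamma-\ddot T(h)$ have rank at most $r$, then $\rank\ddot T(h)\le2r$. This forces $Ch=0$ when $2r<\delta$. Conversely, suppose $Ch\ne0$ and $\rank\ddot T(h)\le2r$. The singular value decomposition writes $\ddot T(h)$ as a sum of two centered tables of rank at most $r$. Taking either as $\Gamma$ violates \eqref{eq:I}. \qed

\section{Proof of Theorem \ref{thm:sw}}
\label{app:sw}

\subsection{An equivalent representation}

Put $n=J-1$. For a table $x$ with rows $z=2,\dots,J$, define the $(n-1)\times n$ matrix
\[
(\partial x)_{st}=x_{s+1,t+1}-x_{s+1,t}-x_{s+2,t+1}+x_{s+2,t}.
\]
This multiplies $x$ on each side by a difference matrix that annihilates only constant vectors. Hence $\partial x=\partial\ddot x$, and $\partial$ is a rank-preserving linear bijection from centered tables to $(n-1)\times n$ matrices.

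We apply Lemma~\ref{lem:generic} to $\Lambda=\{\partial T(h)\}$, after a fixed invertible change of columns when convenient. Here $X_r$ has codimension $a(a+1)$. Any subspaces $\mathcal U\subset\mathbb R^{n-1}$ and $\mathcal V\subset\mathbb R^n$ of dimensions $a$ and $a+1$ are the left and right kernels of some $W\in X_r$. Then $\mathcal N_W$ is spanned by the matrices $uv^\top$ with $u\in\mathcal U$ and $v\in\mathcal V$. Property (P1) says that $B=0$ is the only member of $\Lambda$ with $u^\top Bv=0$ for all such $u,v$.

For parts (b) and (c), the dimension $p$ of $\Lambda$ is at least $a+1$, so $a(a+1)>p$ implies $a\ge2$. In that case define
\[
\mathcal A=\{0,1,\dots,a-1\},\qquad \mathcal B=\{0,\ a-1,\ 2a-1,\ \dots,\ a^2-1\}.
\]
These sets have $a$ and $a+1$ elements, and
\begin{equation}
\label{eq:sumset}
\mathcal A+\mathcal B=\{0,\dots,a^2+a-2\}\supset\{0,\dots,p-1\}.
\end{equation}

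\subsection{Constant Treatment Effect}

Here $\partial T(h)=hE$, where $E_{ss}=1$, $E_{s,s+1}=-1$ and all other entries vanish. Thus $\delta=J-2$, and Theorem~\ref{thm:main}(c) gives the first claim.

Change columns so that $E$ becomes $[\mathbf I,0]$. If $a\ge1$, take coordinate vectors $e_1\in\mathcal U$ and $e_1,e_2\in\mathcal V$. Then $e_1^\top Be_1=h$ gives (P1), and $\Omega=e_1e_2^\top$ gives (P2). If $a=0$, Lemma~\ref{lem:generic}(b) applies.

\subsection{Duration-specific Treatment Effect}

Set $h(e)=0$ for $e\le0$ and $b_e=h(e)-2h(e-1)+h(e-2)$. Then
\begin{equation}
\label{eq:toeplitz}
\{\partial T(h)\}_{st}=b_{t-s+1},\qquad h(d)=\sum_{e=1}^d(d-e+1)b_e .
\end{equation}
Diagonal $e\ge1$, consisting of the cells with $t-s+1=e$, has $\ell_e=J-\max(e,2)$ entries. If $e$ is the first index with $h(e)\ne0$, then $\partial T(h)$ is in echelon form with $\ell_e$ nonzero rows. If $h(d)\ne0$ then $e\le d$, and $e=d$ is possible. Hence $\delta=\ell_d$, and Theorem~\ref{thm:main}(c) gives the first claim.

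Reversing the columns turns $\partial T(h)$ into the Hankel matrix
\begin{equation}
\label{eq:hankel}
H(c)=(c_{s+t-1})_{s,t},\qquad c_k=b_{J-k}\ \ (1\le k\le n),\qquad c_k=0\ \ (k>n).
\end{equation}
Its first row is $(c_1,\dots,c_n)$, so $p=n$. Lemma~\ref{lem:generic}(b) gives the failure claim.

If $a(a+1)>p$, put $u_s=e_{s+1}$ and $v_t=e_{t+1}$. Let $\mathcal U$ be spanned by $\{u_s:s\in\mathcal A\}$, and let $\mathcal V$ contain $\{v_t:t\in\mathcal B,\ t<n\}$. Since $u_s^\top H(c)v_t=c_{s+t+1}$, Equation \eqref{eq:sumset} gives (P1). The matrix
\begin{equation}
\label{eq:stress}
\Omega=u_0v_{a-1}^\top-u_{a-1}v_0^\top
\end{equation}
is orthogonal to every Hankel matrix, and row $a$ of $\Omega^\top H(c)$ is $(c_1,\dots,c_n)$. This gives (P2).

\subsection{Period-specific Treatment Effect}

Centering removes $\Delta_J$, so we omit it from $\theta$ and have $p=n-1$. With $g_s=h_{s+1}$, we have $\partial T(h)=\diag(g)E$, which a change of columns turns into $B=[\diag(g),0]$. Lemma~\ref{lem:generic}(b) gives the failure claim.

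If $a(a+1)>p$, put $u_s=(j^s)_{j=1}^{n-1}$ and $v_t=(j^t)_{j=1}^n$. Let $\mathcal U$ be spanned by $\{u_s:s\in\mathcal A\}$, and let $\mathcal V$ contain $\{v_t:t\in\mathcal B\}$. Then $u_s^\top Bv_t=\sum_jg_jj^{s+t}$, so \eqref{eq:sumset} and the Vandermonde determinant give (P1). Formula \eqref{eq:stress} now has entries $\Omega_{jl}=l^{a-1}-j^{a-1}$. Its diagonal vanishes, so $\Omega\in\Lambda^\perp$. None of its rows vanishes, so $\Omega^\top B=0$ forces $g=0$. This gives (P2). The symmetric analog of this case is the generic identification theorem for factor analysis of \citet{bekker}.

\subsection{Saturated Treatment Effect}

For a table $x$, the table $x^*_{zj}=x_{zj}-x_{z1}-x_{Jj}+x_{J1}$ has the same rank as $\ddot x$. Fix $(z,j)$ in the stated range, and consider rows $\{z,j+1,\dots,j+r\}$ and columns $\{2,\dots,r+1,j\}$. On this submatrix, $T(h)^*$ vanishes except for the entry $h_{zj}$ at $(z,j)$. If $\Gamma$ and $\Gamma-\ddot T(h)$ have rank at most $r$, both corresponding determinants vanish. Their difference is $\pm h_{zj}$ times an $r\times r$ minor of $\Gamma^*$. That minor avoids row $J$ and column $1$, so it is nonzero almost everywhere. Hence $h_{zj}=0$.

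Finally, under the period-specific and saturated structures, $T(h)$ has rank one for every coordinate vector $h$. Thus $\delta\le1$ for every estimand, and Theorem~\ref{thm:main}(c) gives the last claim. \qed

\section{Proof of Proposition \ref{prop:explicit}}
\label{app:explicit}

\subsection{Reduced-rank least squares}

This is the estimator of \citet{bai}, applied to the table $\hat\mu$. Let $\Theta$ be compact with $\theta$ in its interior, and let
\[
\mathcal M_k=\{\ddot T(\vartheta)+W:\vartheta\in\Theta,\ W\text{ centered},\ \rank W\le k\}.
\]
Choose the least $k$ for which $\mathcal M_k$ is within $\tau_m$ of the centered $\hat\mu$, and report $\vartheta$ at a nearest point.

Put $\rho=\rank\Gamma$. In each stated case \eqref{eq:I} holds with $C=\mathbf I$, and (P1) holds at $\Gamma\in X_\rho$. In the almost-everywhere cases, this is Lemma~\ref{lem:generic}(a). For a constant effect with $2r\le J-3$, (P1) holds because tangent vectors have rank at most $2\rho<\delta$.

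Each $\mathcal M_k$ is closed. By \eqref{eq:I}, $\ddot\mu\notin\mathcal M_k$ for $k<\rho$, and $(\theta,\Gamma)$ is its only representation in $\mathcal M_\rho$. Hence $k=\rho$ is chosen with probability tending to one, and by compactness the fitted pair converges in probability to $(\theta,\Gamma)$. By (P1), the map $(\vartheta,W)\mapsto\ddot T(\vartheta)+W$ embeds a neighborhood of that pair as a smooth manifold. With probability tending to one, the estimate is the $\vartheta$-coordinate of the nearest point on this manifold. This function is smooth near $\mu$ and equals $\theta+h$ at $\mu+T(h)$ for small $h$. Lemma~\ref{lem:delta} applies.

\subsection{Majority voting}

We adapt the majority decoding of \citet{fengrao}; see also the diagonal-by-diagonal recovery of \citet{forbes}. Let $b_e$ be the second differences of $\Delta(\cdot)$ as in \eqref{eq:toeplitz}. For $e=1,\dots,d$, proceed as follows.
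\begin{enumerate}
\item Subtract $\hat b_1,\dots,\hat b_{e-1}$ from their diagonals in $\partial\hat\mu$.
\item For each cell $(s,t)$ on diagonal $e$, write the submatrix with rows $\ge s$ and columns $\le t$ as $\left(\begin{smallmatrix}x^\top&w\\A&y\end{smallmatrix}\right)$, where $w$ is a scalar.
\item Call the cell eligible if $A$, $(A,y)$ and $(A^\top,x)$ have equally many singular values above $\tau_m$. It then votes $w-x^\top A_\tau^+y$, where the pseudoinverse $A_\tau^+$ retains only those singular values. Empty matrices have rank zero and contribute zero.
\item Let $\hat b_e$ be the mean of the votes within $\tau_m$ of the median vote, or zero if there are none.
\end{enumerate}
Then recover $\hat\Delta(1),\dots,\hat\Delta(d)$ by \eqref{eq:toeplitz}.

First consider the population version, with exact ranks and the true $b_1,\dots,b_{e-1}$. Then $x,A,y$ are blocks of $\partial\Gamma$, and $w=(\partial\Gamma)_{st}+b_e$. Let $\varrho(s,t)$ be the rank of the part of $\partial\Gamma$ with rows $\ge s$ and columns $\le t$. The difference $\varrho(s,t)-\varrho(s+1,t)$ is $0$ or $1$ and is nondecreasing in $t$. Hence
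\[
\pi_{st}=\varrho(s,t)-\varrho(s+1,t)-\varrho(s,t-1)+\varrho(s+1,t-1)\in\{0,1\},
\]
and $\sum_{s,t}\pi_{st}=\rank\Gamma\le r$. Call $(s,t)$ a pivot if $\pi_{st}=1$. By telescoping,
\[
\rank(A^\top,x)-\rank A=\sum_{t'<t}\pi_{st'},\qquad
\rank(A,y)-\rank A=\sum_{s'>s}\pi_{s't}.
\]
A cell is therefore ineligible only if a pivot lies to its left in its row, or below it in its column. For an eligible cell, the Schur complement formula shows that $\pi_{st}=1$ exactly when $(\partial\Gamma)_{st}\ne x^\top A^+y$, that is, exactly when its vote differs from $b_e$.

Suppose $p_1$ pivots lie below diagonal $e$ and $p_2$ lie on it. At most $2p_1$ cells are ineligible and at most $p_2$ votes are wrong. Since $\ell_e>2r\ge2p_1+2p_2$, at least $\ell_e-2p_1-p_2>p_2$ votes are correct. Correct votes thus form a strict majority.

Now use induction on $e$. Suppose the earlier estimates are $m^{1/2}$-consistent and, with probability tending to one, equal fixed smooth functions of $\hat\mu$. Every block then has error $O_p(m^{-1/2})$, so thresholding recovers its rank with probability tending to one. The pseudoinverse truncated at rank $k$ is smooth near any matrix of rank $k$. Thus the correct votes, and hence the median, equal $b_e+O_p(m^{-1/2})$, while wrong votes have other limits. With probability tending to one, $\hat b_e$ averages exactly the correct votes, which completes the induction. Adding $T(h)$ to $\mu$ leaves the population blocks $x,A,y$ unchanged and shifts each $b_e$ by the second difference of $h$. Lemma~\ref{lem:delta} applies. \qed

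\section{Proof of Theorem \ref{thm:minimax}}

We follow the modulus-of-continuity approach of \citet{donoho} and \citet{cailow}. The main step is to compute the modulus.

\subsection{The modulus of continuity}

\begin{lemma}
\label{lem:modulus}
For $q\ge1$ and $0<\varepsilon\le1$, let $\omega_q(\varepsilon)$ be the supremum of $|Ch|$ over all $h$ with $\|h\|_\infty\le2$ such that $\|\ddot T(h)-W\|\le\varepsilon$ for some centered $W$ of rank at most $q$. Then $\omega_q(\varepsilon)\asymp\varepsilon^{\gamma(q)}$.
\end{lemma}

\begin{proof}
If $q\ge\delta$, some $h$ with $Ch\ne0$ is feasible for every $\varepsilon$, so $\omega_q\asymp1$. For a constant effect with $q<\delta$, the distance from $\ddot T(h)$ to the tables of rank at most $q$ is a positive constant times $|h|$, so $\omega_q\asymp\varepsilon$. It remains to treat $\Delta(d)$ with $q<\delta$. Then $q\le n-2$ and $q<J-d$. We use representation \eqref{eq:hankel}, which changes norms by bounded factors.

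\emph{Upper bound.} For feasible $h$, we have $|c_k|\le8$, and $H(c)$ is within $O(\varepsilon)$ of a matrix of rank at most $q$. The first $q+1$ rows of that matrix are linearly dependent. Hence there are $v_0,\dots,v_q$ with $\max_l|v_l|=1$ and
\[
\Big|\sum_{l=0}^qv_lc_{t+l}\Big|\lesssim\varepsilon,\qquad t=1,\dots,n .
\]
Put $f(x)=\sum_{k=1}^nc_kx^k$ and $g(x)=\sum_{l=0}^qv_lx^{q-l}$. The displayed sum is the coefficient of $x^{q+t}$ in $fg$. So the coefficients of $fg$ are $O(1)$ in degrees up to $q$, are $O(\varepsilon)$ in degrees $q+1,\dots,q+n$, and vanish thereafter.

For a polynomial $P(x)=\sum_kP_kx^k$, let $\|P\|_\lambda=\max_k|P_k|\lambda^k$. For polynomials of bounded degree, $\|f\|_\lambda\|g\|_\lambda\lesssim\|fg\|_\lambda$ uniformly in $\lambda>0$, which is a form of Gelfond's inequality. Indeed, for $\lambda=1$ the continuous function $\|fg\|_1$ is positive on the compact set $\|f\|_1=\|g\|_1=1$, and the substitution $x\mapsto\lambda x$ gives the general case. Take $\lambda=\varepsilon^{-1/n}\ge1$. Then $\|g\|_\lambda\ge1$, so
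\[
\|f\|_\lambda\lesssim\max(\lambda^q,\ \varepsilon\lambda^{q+n})=\lambda^q .
\]
Thus $|c_k|\lesssim\varepsilon^{(k-q)/n}$. By \eqref{eq:toeplitz}, $h(d)$ is a fixed combination of the $c_k$ with $k\ge J-d$. Hence $|h(d)|\lesssim\varepsilon^{(J-d-q)/n}$.

\emph{Lower bound.} Put $\xi=\varepsilon^{1/n}$ and
\[
w_k=\xi^{k-q}\prod_{l=1}^{q-1}\sin\frac{(k-l)\pi}{n},\qquad k\ge1,
\]
where an empty product is one. Expanding the sines shows that $w$ is a linear combination of $q$ geometric sequences, with ratios $\xi\exp\{\mathrm i\pi(q-1-2l)/n\}$ for $l=0,\dots,q-1$. Hence the real Hankel matrix $H(w)$ has rank at most $q$. Moreover:
\begin{itemize}
\item $w_k=0$ for $1\le k<q$ and for $n<k<n+q$;
\item $w_k>0$ and $w_k\asymp\xi^{k-q}$ for $q\le k\le n$;
\item $|w_k|\le\xi^n=\varepsilon$ for $k\ge n+q$.
\end{itemize}
Set $c_k=w_k$ for $k\le n$ and $c_k=0$ otherwise. Then $\|H(c)-H(w)\|\lesssim\varepsilon$ and the corresponding $h$ is bounded. Since every $c_k\ge0$, Equation \eqref{eq:toeplitz} gives $h(d)\ge c_{J-d}\gtrsim\varepsilon^{(J-d-q)/n}$. Multiplying $h$ by a small constant makes it feasible.
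\end{proof}

\subsection{Coverage and upper bounds}

Given the allocations, Hoeffding's inequality and a union bound yield $P\{Q(\mu)>t\}\le2KJe^{-t^2}$. Since $(\mu,\theta)\in\mathcal F_r$, the coverage claim follows. We also obtain $EQ(\mu)\lesssim1$.

Let the distribution lie in $\mathcal P_{r_0}$, and let $(x,\vartheta)\in\mathcal F_r$. By \eqref{eq:basic}, $\ddot T(\vartheta-\theta)$ differs from $\ddot x-\ddot\mu$ by a centered table of rank at most $r+r_0$. Lemma~\ref{lem:modulus} and the bound $|C\vartheta-\psi|\le2$ give
\[
|C\vartheta-\psi|\lesssim\|x-\mu\|^{\gamma(r+r_0)} .
\]
The event $\min_zm_z\ge m/(2K)$ fails with exponentially small probability. On this event, $\|x-\mu\|\lesssim m^{-1/2}\{Q(x)+Q(\mu)\}$. The minimizer defining $\tilde\psi_r$ has $Q(x)\le Q(\mu)$, and the points defining $I_r$ have $Q(x)\lesssim1$. Taking expectations and using $\gamma\le1$ proves the upper bound in (a), with $r_0=r$, and the length bound in (b).

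\subsection{Lower bounds}

Apply Lemma~\ref{lem:modulus} with $q=r+r_0$ and $\varepsilon=m^{-1/2}$. It gives a bounded $h$ and a bounded centered $W$ of rank at most $q$ such that
\[
\|\ddot T(h)-W\|\le m^{-1/2},\qquad |Ch|\gtrsim m^{-\gamma(q)/2}.
\]
By the singular value decomposition, $W=W_0-W_1$ with $W_0,W_1$ bounded and centered, $\rank W_0\le r_0$ and $\rank W_1\le r$. For a small constant $\eta>0$, set
\[
\theta_0=0,\quad\theta_1=\eta h,\qquad
\mu_v=\tfrac12\mathbf 1\mathbf 1^\top+\eta W_v+\ddot T(\theta_v),\qquad L_v=\mu_v-T(\theta_v)\quad(v=0,1).
\]
Under $P_v$, each cluster has one individual, who is always enrolled, and $Z_i$ is uniform. With independent uniform variables $\zeta_{ij}$ on $[0,1]$, let
\[
Y_{ij1}(z)=I\{\zeta_{ij}\le(L_v)_{Z_ij}+T(\theta_v)_{zj}\},\qquad z\in\mathcal Z\cup\{0\}.
\]
For small $\eta$, all thresholds lie in $[1/4,3/4]$. The confounding pattern is $\eta W_v$, so $P_0\in\mathcal P_{r_0}$ and $P_1\in\mathcal P_r$. The estimands $\psi_0$ and $\psi_1$ differ by $\eta|Ch|$.

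Given $Z_i$, the observed outcomes are independent Bernoulli variables with means in $\mu_v$, and $\|\mu_1-\mu_0\|\le\eta m^{-1/2}$. The Kullback--Leibler divergence between the two samples is thus at most $(16/3)m\|\mu_1-\mu_0\|^2\le6\eta^2$. By Pinsker's inequality, their total variation distance is at most $2\eta$. Every estimator therefore satisfies
\[
E_0|\tilde\psi-\psi_0|+E_1|\tilde\psi-\psi_1|\ge(1-2\eta)\,\eta|Ch| ,
\]
which proves the lower bound in (a) on taking $r_0=r$.

An interval with coverage $1-\alpha$ on $\mathcal P_r$ contains both $\psi_0$ and $\psi_1$ with $P_0$-probability at least $1-2\alpha-2\eta$. Hence $E_0|I|\ge(1-2\alpha-2\eta)\eta|Ch|$. Choosing $\eta<(1-2\alpha)/4$ proves (c). \qed

\end{document}
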